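# Yuan's Lemma for fourth-order tensor systems beyond essential nonpositivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhou and Yang proved Yuan's lemma on the positive semidefinite cone for essentially nonpositive partial-symmetric 4th-order tensors. We replace their two conditions $\mathcal F_{iijj}\le0$ and $\mathcal F_{ijij}\le0$ $(i\ne j)$ by $\mathcal F_{iijj}+\tau\mathcal F_{ijij}\le0$, with $\mathcal F_{ijij}>0$ allowed on a prescribed graph, and keep their other sign conditions. For every $\tau\ge0$, every such graph and every sparsity pattern of the matrix variable, we determine whether the resulting class satisfies Yuan's lemma. If a positive $\mathcal F_{ijij}$ is allowed on a cycle of the sparsity pattern, the lemma holds exactly when $\tau=1$ and certain subdivisions of $K_4$ are absent. When it holds, it holds for any number of tensors with an explicit certificate. When it fails, it fails for two tensors. We also show that, under the original conditions on all other entries, the $\mathcal F_{ijij}$ may be arbitrary at the price of a diagonal correction, whose best dimension-free constant is $1/2$. As an application we obtain exact semidefinite relaxations of a class of nonconvex quadratic matrix programs.

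**Key words:** Yuan's lemma, 4th-order tensor, positive semidefinite cone, matrix completion, signed graph, semidefinite relaxation

## 1 Introduction

Yuan's lemma [14] arose in the analysis of trust-region methods. It says that if the maximum of two quadratic forms is nonnegative, then so is one of their convex combinations. Like the S-lemma [9], it is a standard source of optimality conditions and strong duality in nonconvex optimization.

For three or more forms some structure is needed. Haeser [4] and Song and Xia [11] restrict the linear span of the forms. Martínez-Legaz and Seeger [8] allow any number of forms, provided their matrices have nonpositive off-diagonal entries. Sign conditions along the cycles of a sparsity graph give exact relaxations of quadratic programs in a vector variable [10, 6].

For higher degrees, Hu, Li and Qi [5] proved Yuan's lemma for essentially nonpositive symmetric tensors of even order. Guo, Guo and Li [3] recently placed such results in the framework of Jensen maps, which send a linear functional $L$ to a point $z$ with $f(z)\le L(f)$ for all $f$ in a given class. Their examples include SOS-convex polynomials, essentially nonpositive polynomials and certain compositions.

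The work closest to ours is that of Yang, Zhou and Yang [13]. They consider forms $\langle X,\mathcal FX\rangle$, where $\mathcal F$ is a partial-symmetric 4th-order tensor and $X$ is positive semidefinite. Their Theorem 3.4 gives Yuan's lemma for any finite system in which all entries other than $\mathcal F_{iiii}$ are nonpositive. Its proof follows [5] and produces a matrix of rank one.

This paper determines how far the conditions on $\mathcal F_{iijj}$ and $\mathcal F_{ijij}$ can be traded against each other. With no sparsity assumption, we show that they can be replaced by
$$\mathcal F_{iijj}+\mathcal F_{ijij}\le0\qquad(i\ne j),$$
provided the pairs $ij$ on which some tensor of the system has $\mathcal F_{ijij}>0$ share a common index. If the off-diagonal variables that occur form a series-parallel graph, this proviso is not needed. Both statements are cases of Theorem 3.1, a necessary and sufficient condition covering every weight $\tau\ge0$ and every pair of graphs. For the larger classes, matrices of rank one no longer suffice.

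The main step is to show that every feasible point of a small semidefinite relaxation defines a pseudometric on the indices. A completion theorem of Tanigawa [12], which extends one of Laurent [7], then turns this pseudometric into a matrix. The converse rests on four explicit counterexamples.

Section 2 contains the definitions. Section 3 proves the classification, its inhomogeneous version, and the version with a diagonal correction. Section 4 treats quadratic matrix programs, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries on 4th-order Tensors and Graphs

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $S^n$ for the real symmetric matrices and $S^n_+$ for the positive semidefinite ones. A tensor $\mathcal F$ is *partial-symmetric* if $\mathcal F_{ijkl}=\mathcal F_{jikl}=\mathcal F_{ijlk}=\mathcal F_{klij}$. We identify it with the quadratic form
$$\mathcal F(X)=\langle X,\mathcal FX\rangle=\sum_{i,j,k,l}\mathcal F_{ijkl}X_{ij}X_{kl}.$$
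Every quadratic form on $S^n$ comes from exactly one such tensor. As in [13], $PSD^+_{4,n}$ is the cone of forms that are nonnegative on $S^n_+$.

For an unordered pair $e=ij$, possibly with $i=j$, put $X_e=X_{ij}$. A monomial $X_eX_f$ is *mixed* if $e\ne f$ and at least one factor is off-diagonal. The corresponding *mixed entries* of $\mathcal F$ are those in which some index occurs an odd number of times. Thus
$$\mathcal F(X)=\sum_i\mathcal F_{iiii}X_{ii}^2+\sum_{i<j}\big(4\mathcal F_{ijij}X_{ij}^2+2\mathcal F_{iijj}X_{ii}X_{jj}\big)+\text{mixed terms}.\tag{2.1}$$
Simple graphs on $[n]$ are identified with their edge sets, and $K_n$ is the complete graph.

**Definition 2.1.** *Let $\tau\ge0$ and let $G\subseteq H$ be graphs on $[n]$. The convex cone $T_\tau(H,G)$ consists of the partial-symmetric tensors $\mathcal F$ such that, for $i\ne j$:*

- *(a) $X_{ij}$ does not occur in $\mathcal F(X)$ unless $ij\in H$;*
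- *(b) all mixed entries are nonpositive;*
- *(c) $\mathcal F_{iijj}+\tau\mathcal F_{ijij}\le0$;*
- *(d) $\mathcal F_{ijij}\le0$ unless $ij\in G$.*

The essentially nonpositive tensors of [13] form the cone $T_0(K_n,\emptyset)$. It is contained in $T_\tau(K_n,G)$ for all $\tau$ and $G$.

A *subdivision* of a graph replaces its edges by internally disjoint paths. The *triangles* of a subdivision of $K_4$ are the four cycles that come from the triangles of $K_4$. A *bridge* is an edge that lies on no cycle.

**Definition 2.2.** *The pair $(H,G)$ is admissible if every subdivision of $K_4$ contained in $H$ has a triangle with no edge in $G$.*

For $w\in\mathbb R^n$ put
$$h_w(X)=\sum_{i,j}w_iw_j\,(2X_{ij}^2-X_{ii}X_{jj}).$$

**Definition 2.3.** *$\Sigma_n$ is the convex cone generated by the squares $(aX_e+bX_f)^2$ with $e\ne f$, the minors $X_{ii}X_{jj}-X_{ij}^2$ with $i\ne j$, and the forms $h_w$ for which $w$ has at most two positive entries and at most one negative entry.*

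**Lemma 2.1.** *$\Sigma_n$ is a closed subcone of $PSD^+_{4,n}$.*

*Proof.* The squares and minors are nonnegative on $S^n_+$. Let $X\succeq0$, let $w$ be as in Definition 2.3, and put $M=X^{1/2}\operatorname{Diag}(w)X^{1/2}$. The matrix $M$ has at most two positive eigenvalues and at most one negative eigenvalue. Padding with zeros, list its nonzero eigenvalues as $\mu_1,\mu_2\ge0\ge\mu_3$. Then
$$h_w(X)=2\operatorname{tr}M^2-(\operatorname{tr}M)^2=(\mu_1-\mu_2)^2+\mu_3^2-2\mu_3(\mu_1+\mu_2)\ge0 .$$
With the normalizations $a^2+b^2=1$ and $\|w\|=1$, the generators form a compact set of nonzero forms, each nonnegative on $S^n_+$. Since $S^n_+$ has interior points, their convex hull does not contain $0$. Hence the cone they generate is closed. □

We denote by $\Sigma_n^*$ the cone of linear functionals on quadratic forms that are nonnegative on $\Sigma_n$. For $L\in\Sigma_n^*$ we write
$$d_i=\sqrt{L(X_{ii}^2)},\qquad a_{ij}=L(X_{ij}^2),\qquad b_{ij}=L(X_{ii}X_{jj}).$$
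Applying $L$ to the squares and the minors gives
$$|L(X_eX_f)|\le\sqrt{L(X_e^2)L(X_f^2)},\qquad 0\le a_{ij}\le b_{ij}\le d_id_j.\tag{2.2}$$

## 3 Extensions of Yuan's Lemma

We first recall the completion theorem. A *signed graph* is a graph, possibly with parallel edges, whose edges are declared odd or even. A cycle is *odd* if it has an odd number of odd edges. Minors are formed by deletion, by contraction of even edges, and by resigning, which switches the parity of all edges in a cut. The *odd-$K_4$* is $K_4$ with all edges odd.

**Lemma 3.1** (Tanigawa [12, Theorem 3.2]). *Consider a signed graph on $[n]$ with no odd-$K_4$ minor. Let its edges carry numbers $\theta_e\in[0,\pi]$ such that*
$$\sum_{e\in C\text{ odd}}\theta_e-\sum_{e\in C\text{ even}}\theta_e\le(k-1)\pi\tag{3.1}$$
*for every odd cycle $C$, where $k$ is the number of odd edges of $C$. Then there is $Y\in S^n_+$ with unit diagonal such that $Y_e\ge\cos\theta_e$ on even edges and $Y_e\le\cos\theta_e$ on odd edges.*

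**Lemma 3.2.** *Let $\theta_{ij}=\theta_{ji}\in[0,\pi/2]$ and $\theta_{ii}=0$. Suppose that either $(H,G)$ is admissible and $\theta$ satisfies the triangle inequality, or every edge of $G$ is a bridge of $H$. Then there is $Y\in S^n_+$ with unit diagonal such that $Y_{ij}\ge\cos\theta_{ij}$ on $H$, with equality on $G$.*

*Proof.* In the first case, form the signed graph with an even edge for each edge of $H$ and a parallel odd edge for each edge of $G$. For $k=1$, (3.1) follows from the triangle inequality. For $k\ge3$ it follows from $k\pi/2\le(k-1)\pi$.

Suppose there is an odd-$K_4$ minor. Then, after resigning, there are four disjoint trees of even edges, pairwise joined by six odd edges. In each tree keep only the smallest subtree containing the ends of the three joining edges. This gives a subdivision of $K_4$ with four odd triangles. Resigning preserves the parity of cycles, so each triangle contains an edge of $G$. The subdivision has no parallel edges and is therefore a subgraph of $H$, contradicting admissibility. So Lemma 3.1 applies and gives $Y$.

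In the second case, contracting the components of $H\setminus G$ turns $G$ into a forest. Proceeding along this forest, assign a unit vector of $\mathbb R^2$ to each component so that the angle across each $ij\in G$ is $\theta_{ij}$. Give each vertex the vector of its component, and let $Y$ be the Gram matrix. □

If all edges of $G$ contain the vertex $1$, the first case does not need Lemma 3.1: take $Y_{ij}=\cos(\theta_{1i}-\theta_{1j})$.

The next lemma supplies the triangle inequality.

**Lemma 3.3.** *Let $L\in\Sigma_n^*$ with all $d_i>0$. Then the numbers*
$$\omega_{ij}=\arccos\frac{2a_{ij}-b_{ij}}{d_id_j}\in[0,\pi]$$
*satisfy $\omega_{ik}\le\omega_{ij}+\omega_{jk}$.*

*Proof.* The numbers are well defined by (2.2), and $\omega_{ii}=0$. Suppose the inequality fails, so that $i,j,k$ are distinct. Choose $\alpha>\omega_{ij}$ and $\beta>\omega_{jk}$ with $\alpha+\beta<\omega_{ik}$. Put
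$$v_i=\sin\beta>0,\qquad v_j=-\sin(\alpha+\beta)<0,\qquad v_k=\sin\alpha>0.$$
Let the other entries of $v$ be zero, and put $w_r=v_r/d_r$. The planar unit vectors $y_i,y_j,y_k$ with arguments $0,\alpha,\alpha+\beta$ satisfy $v_iy_i+v_jy_j+v_ky_k=0$. We have $\cos\omega_{ij}>\cos\alpha$, $\cos\omega_{jk}>\cos\beta$ and $\cos\omega_{ik}<\cos(\alpha+\beta)$. Hence
$$L(h_w)=\sum_{r,s}v_rv_s\cos\omega_{rs}<\|v_iy_i+v_jy_j+v_ky_k\|^2=0 .$$
This contradicts $h_w\in\Sigma_n$. □

Our results depend on the following condition.

> **(Y)** Either $\tau=1$ and $(H,G)$ is admissible, or $\tau\le2$ and every edge of $G$ is a bridge of $H$.

**Lemma 3.4.** *Assume (Y). For every $L\in\Sigma_n^*$ there is $Z\in S^n_+$ with $Z_{ii}=d_i$ and*
$$\mathcal F(Z)\le L(\mathcal F)\qquad\text{for all }\mathcal F\in T_\tau(H,G).$$

*Proof.* Suppose first that all $d_i>0$. Put
$$m_{ij}=\sqrt{a_{ij}+\tfrac\tau2(d_id_j-b_{ij})},\qquad\theta_{ij}=\arccos\frac{m_{ij}}{\sqrt{d_id_j}}.$$
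By (2.2) and $\tau\le2$ we have $a_{ij}\le m_{ij}^2\le d_id_j$, so $\theta_{ij}\in[0,\pi/2]$. If $\tau=1$, then $\cos2\theta_{ij}=(2a_{ij}-b_{ij})/(d_id_j)$. In that case $\theta=\omega/2$ satisfies the triangle inequality by Lemma 3.3.

Take $Y$ from Lemma 3.2 and put $Z_{ij}=\sqrt{d_id_j}\,Y_{ij}$. Then $Z\succeq0$, $Z_{ii}=d_i$, and $Z_{ij}\ge m_{ij}$ on $H$, with equality on $G$.

Let $\mathcal F\in T_\tau(H,G)$. Every variable $X_e$ occurring in $\mathcal F$ satisfies $Z_e\ge\sqrt{L(X_e^2)}$. By (2.2) and (b), the mixed terms contribute at most zero to $\mathcal F(Z)-L(\mathcal F)$. The terms $X_{ii}^2$ contribute zero. By (2.1), a pair $i<j$ contributes
$$4\mathcal F_{ijij}(Z_{ij}^2-m_{ij}^2)+2(\mathcal F_{iijj}+\tau\mathcal F_{ijij})(d_id_j-b_{ij}).$$
The first summand vanishes on $G$ and outside $H$, and it is nonpositive on $H\setminus G$ by (d). The second is nonpositive by (c) and (2.2). Hence $\mathcal F(Z)\le L(\mathcal F)$.

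For general $L$, apply this to $L_\varepsilon(q)=L(q)+\varepsilon q(I)$. The resulting matrices have bounded diagonals as $\varepsilon\downarrow0$, and any limit point has the required properties. □

We now prepare the converse. Let $\Omega\subseteq S^n_+$ be a closed cone, not necessarily convex. Call a pair of forms $g_0,g_1$ *bad on $\Omega$* if $\max(g_0,g_1)>0$ on $\Omega\setminus\{0\}$ and there are $U,V\in\Omega$ with
$$g_l(U)+g_l(V)<0,\qquad l=0,1.$$
A *bad pair* is a pair that is bad on $S^n_+$. No convex combination of a bad pair lies in $PSD^+_{4,n}$. Below we write $X\succeq0$ as the Gram matrix of vectors $u_1,\dots,u_n$.

**Lemma 3.5.** *(i) Let $T$ be a convex cone of forms and let $P\in T\cap PSD^+_{4,n}$. If $T$ contains a pair that is bad on $\Omega_P=\{X\succeq0:P(X)=0\}$, then $T$ contains a bad pair.*

*(ii) Suppose that $T_\tau(K_k,G')$ contains a bad pair. Suppose also that $H$ contains a subdivision of $K_k$ in which the path replacing each edge of $G'$ has an edge in $G$. Then $T_\tau(H,G)$ contains a bad pair.*

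*Proof.* (i) The form $P$ is positive on the compact set $\{X\succeq0:\operatorname{tr}X=1,\ \max(g_0,g_1)(X)\le0\}$. Hence $g_0+KP,\ g_1+KP$ is a bad pair for large $K$.

(ii) Number the branch vertices $1,\dots,k$. On the path from $r$ to $s$ select one edge $e_{rs}$, taking it in $G$ when $rs\in G'$. Removing the selected edges splits the subdivision into $k$ trees, one at each branch vertex. Put
$$P(X)=\sum_{i\text{ outside the subdivision}}X_{ii}^2+\sum_{ij\text{ a tree edge}}\big(X_{ii}^2+X_{jj}^2-X_{ij}(X_{ii}+X_{jj})\big).$$
Then $P\in T_\tau(H,G)$. The term for $ij$ equals $\frac12(X_{ii}-X_{jj})^2+\frac12(X_{ii}+X_{jj})\|u_i-u_j\|^2$. So $P\in PSD^+_{4,n}$, and $X\in\Omega_P$ exactly when $u_i$ is constant on each tree and zero elsewhere. Taking the leading $k\times k$ block $Y$ of $X$ is therefore a bijection from $\Omega_P$ onto $S^k_+$.

In the given bad pair, replace each monomial $Y_{rr}Y_{ss}$ with $r\ne s$ by $X_{ii}X_{jj}$, where $ij=e_{rs}$. In all other monomials replace $Y_{rs}$ by $X_{e_{rs}}$ and $Y_{rr}$ by $X_{rr}$. The new forms satisfy (a)–(d) and agree with the old ones under the bijection. Now apply (i). □

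**Lemma 3.6.** *Each of the following cones contains a bad pair:*

1. *$T_\tau(K_2,\emptyset)$ for $\tau>2$;*
2. *$T_\tau(K_3,\{13\})$ for $\tau\ge0$, $\tau\ne1$;*
3. *$T_\tau(K_4,\{13,24\})$ for $\tau\ge0$;*
4. *$T_\tau(K_4,\{12,13,23\})$ for $\tau\ge0$.*

*Proof.* **1.** The form $P=\frac\tau2X_{11}X_{22}-X_{12}^2$ belongs to the cone, and $P\ge(\frac\tau2-1)X_{11}X_{22}$ on $S^2_+$. Thus $\Omega_P$ consists of the nonnegative multiples of $U=\operatorname{Diag}(1,0)$ and $V=\operatorname{Diag}(0,1)$. The pair $X_{11}^2-2X_{22}^2,\ X_{22}^2-2X_{11}^2$ is bad on $\Omega_P$, and Lemma 3.5(i) applies.

**2.** Put
$$q=h_{(1,-1,1)}+2(\tau-1)(X_{11}-X_{22})(X_{22}-X_{33}),\qquad D=X_{11}^2-X_{22}^2.$$
The form $q$ has no mixed terms. Its entries $(q_{ijij},q_{iijj})$ are $(-1,\tau)$ for $ij=12,23$ and $(1,-\tau)$ for $ij=13$. So $q$ belongs to the cone. By Lemma 2.1, $q(X)\ge0$ whenever $X\succeq0$ and $D(X)=0$.

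Let $\sigma$ be the sign of $\tau-1$, and let $s=\pm1$. The numbers $3+s,\ 3,\ 3+\sigma s$ are the sides of a triangle. So there are complex numbers $z_1,z_2,z_3$ with these squared moduli and $z_1^2-z_2^2+z_3^2=0$. The matrix $X_{ij}=\operatorname{Re}(z_i\bar z_j)$ is positive semidefinite, and $2X_{ij}^2-X_{ii}X_{jj}=\operatorname{Re}(z_i^2\bar z_j^2)$. Hence
$$h_{(1,-1,1)}(X)=|z_1^2-z_2^2+z_3^2|^2=0,\qquad q(X)=-2|\tau-1|<0,$$
and $D(X)$ has the sign of $s$. After rescaling we obtain $U,V\succeq0$ with $q(U),q(V)<0$ and $D(U)+D(V)=0$.

Choose $\varepsilon>0$ so that $q_\varepsilon=q+\varepsilon\sum_iX_{ii}^2$ is still negative at $U$ and $V$. It is positive at every nonzero $X\succeq0$ with $D(X)=0$. By compactness, $q_\varepsilon+K|D|>0$ on $S^3_+\setminus\{0\}$ for large $K$. Then $q_\varepsilon\pm KD$ is a bad pair.

For the last two cases let $R=\sum_{i<j}(X_{ii}-X_{jj})^2$. Adding a large multiple of $R$ to a form enforces (c), preserves (a), (b) and (d), and does not change its values at matrices with constant diagonal. We let $C>0$ be sufficiently large and use Lemma 3.5(i).

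**3.** Put
$$P=\sum_{i,j}(-1)^{i+j}X_{ij}^2+X_{13}^2+X_{24}^2+CR.$$
This form belongs to the cone. Its first sum equals $\|u_1u_1^T-u_2u_2^T+u_3u_3^T-u_4u_4^T\|_F^2$, so $P\in PSD^+_{4,4}$. Up to scaling, a nonzero $X$ lies in $\Omega_P$ exactly when $(u_1,u_3)$ and $(u_2,u_4)$ are orthonormal bases of one plane. The matrix $\begin{pmatrix}X_{12}&X_{14}\\X_{23}&X_{34}\end{pmatrix}$ is then orthogonal, so $X_{12}+X_{34}=0$ or $X_{14}+X_{23}=0$. Therefore the essentially nonpositive forms
$$g_0=X_{11}^2-(X_{12}+X_{34})^2,\qquad g_1=X_{11}^2-(X_{14}+X_{23})^2$$
have maximum $1$ at such $X$. Their values are $(-3,1)$ when $u_1=u_2,\ u_3=u_4$, and $(1,-3)$ when $u_1=u_4,\ u_2=u_3$. So they are bad on $\Omega_P$.

**4.** Put $P=X_{12}^2+X_{13}^2+CR$. Up to scaling, the nonzero elements of $\Omega_P$ are given by unit vectors with $u_1\perp u_2,u_3$. For these let $x=X_{14}^2$ and $y=|X_{23}|$. The component of $u_4$ orthogonal to $u_1$ has squared length $1-x$, and $u_2u_2^T+u_3u_3^T$ has norm $1+y$. So $X_{24}^2+X_{34}^2\le(1+y)(1-x)$. The form
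$$q=3X_{11}^2-3X_{14}^2-2X_{24}^2-2X_{34}^2+X_{23}^2+CR$$
therefore satisfies
$$q\ge(1-x)(1-2y)+y^2=(x+y-1)^2+x(1-x)\ge x(1-x).$$
The forms $g_\pm=q\pm(X_{14}^2-\frac12X_{11}^2)-\frac18X_{11}^2$ belong to the cone. Their maximum at these matrices is at least $x(1-x)+|x-\frac12|-\frac18\ge\frac18$.

Let $U$ be given by $u_2=u_3=u_4\perp u_1$. Let $V$ be given by orthonormal $u_1,u_2,u_3$ and $u_4=u_1$. Then $q(U)=q(V)=0$ and $g_\pm(U)+g_\pm(V)=-\frac14$. So the pair is bad on $\Omega_P$. □

We can now prove the main result.

**Theorem 3.1** (Extension of Yuan's Lemma). *Let $\tau\ge0$ and let $G\subseteq H$ be graphs on $[n]$, where $H$ has at least one edge. The following statements are equivalent.*

- *(i) Condition (Y) holds.*
- *(ii) For every $p$ and all $\mathcal F^0,\dots,\mathcal F^p\in T_\tau(H,G)$ with $\max_l\mathcal F^l(X)\ge0$ on $S^n_+$, there are $\lambda_l\ge0$ with $\sum_l\lambda_l=1$ and*
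$$\sum_{l=0}^p\lambda_l\mathcal F^l\in\Sigma_n\subseteq PSD^+_{4,n}.$$
- *(iii) Any two tensors in $T_\tau(H,G)$ whose maximum is nonnegative on $S^n_+$ have a convex combination in $PSD^+_{4,n}$.*

*Proof.* (i)⇒(ii). Suppose that the compact convex hull of the $\mathcal F^l$ misses the closed convex cone $\Sigma_n$. Strict separation gives $L\in\Sigma_n^*$ with $L(\mathcal F^l)<0$ for all $l$. Lemma 3.4 gives $Z\succeq0$ with $\mathcal F^l(Z)<0$ for all $l$, a contradiction.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that (Y) fails. In each of the following cases, Lemma 3.5(ii) transfers a bad pair from Lemma 3.6 to $T_\tau(H,G)$.

If $\tau>2$, use case 1 and any edge of $H$.

If $\tau\le2$ and $\tau\ne1$, some edge of $G$ lies on a cycle of $H$. This cycle is a subdivision of $K_3$, and case 2 applies.

If $\tau=1$, some subdivision of $K_4$ in $H$ has an edge of $G$ in every triangle. Mark the edges of $K_4$ whose paths have an edge in $G$. The marked edges have no common vertex, since the opposite triangle would otherwise be unmarked. So they include two disjoint edges or a triangle, and case 3 or case 4 applies. □

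The hypothesis $\max_l\mathcal F^l\ge0$ is equivalent to the covering hypothesis of [13, Theorem 3.4]. That theorem follows from the case $\tau=0$, $H=K_n$, $G=\emptyset$. The case $\tau=1$ gives the following.

**Corollary 3.1.** *Let $\mathcal F^0,\dots,\mathcal F^p$ be partial-symmetric, with nonpositive mixed entries and $\mathcal F^l_{iijj}+\mathcal F^l_{ijij}\le0$ for $i\ne j$. Let $G$ be the graph of pairs $ij$ with $\mathcal F^l_{ijij}>0$ for some $l$. Assume one of the following:*

1. *some vertex lies on all edges of $G$;*
2. *the graph of the off-diagonal variables occurring in the system contains no subdivision of $K_4$, as is always the case for $n\le3$.*

*If $\max_l\mathcal F^l\ge0$ on $S^n_+$, then a convex combination of the $\mathcal F^l$ lies in $\Sigma_n$. Moreover, for $n\ge4$ and any graph $G$ on $[n]$, Yuan's lemma holds on the whole class $T_1(K_n,G)$ if and only if $G$ satisfies assumption 1.*

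*Proof.* Every vertex of a subdivision of $K_4$ is avoided by one of its triangles, so assumption 1 makes $(K_n,G)$ admissible. Under assumption 2 admissibility is vacuous. If $n\ge4$ and assumption 1 fails, then $G$ contains a triangle or two disjoint edges. These lie in a $K_4\subseteq K_n$ and meet all four of its triangles. Apply Theorem 3.1. □

**Remark 3.1.** The sign condition (b) cannot be dropped for even one mixed monomial $m$ permitted by (a). Take
$$P=R+\sum_{ij\in H}(X_{ii}^2+X_{jj}^2-2X_{ij}^2),$$
with $R$ as in Lemma 3.6. On $\Omega_P$ we have $|m|=X_{11}^2$, and $m$ takes both values $\pm1$ at matrices $ss^T$ with $s\in\{\pm1\}^n$. Hence $\pm m-\frac12X_{11}^2$ is bad on $\Omega_P$, and Lemma 3.5(i) applies.

We turn to the inhomogeneous case, which [13, Theorem 3.5] treats for essentially nonpositive tensors. Let
$$f_l(X)=\mathcal F^l(X)+2\langle B_l,X\rangle+c_l,\qquad l=0,\dots,p,\tag{3.2}$$
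where $\mathcal F^l\in T_\tau(H,G)$, $c_l\in\mathbb R$, and $B_l\in S^n$ is entrywise nonpositive with off-diagonal support in $H$. For $\tilde X\in S^{n+1}$ with leading block $X$ and last diagonal entry $t$, put
$$\tilde f_l(\tilde X)=\mathcal F^l(X)+2t\langle B_l,X\rangle+c_lt^2.$$
Then $\tilde f_l\in T_\tau(H,G)$, with $n+1$ added as an isolated vertex. Adding this vertex does not affect (Y).

**Theorem 3.2.** *Assume (Y), and let the $f_l$ be as in (3.2). Exactly one of the following holds:*

- *(i) there is $X\in S^n_+$ with $f_l(X)<0$ for all $l$;*
- *(ii) there are $\lambda_l\ge0$ with $\sum_l\lambda_l=1$ and $\sum_l\lambda_l\tilde f_l\in\Sigma_{n+1}$, so that in particular $\sum_l\lambda_lf_l\ge0$ on $S^n_+$.*

*Proof.* Evaluation at $\operatorname{Diag}(X,1)$ shows that the two statements exclude each other. If (ii) fails, the implication (i)⇒(ii) of Theorem 3.1, whose proof does not need $H$ to have an edge, gives $\tilde X\succeq0$ with all $\tilde f_l(\tilde X)<0$. Increasing $t$ slightly, we may assume $t>0$. Then $X/t$ satisfies (i). □

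Finally consider $T_0(K_n,K_n)$, in which the entries $\mathcal F_{iiii}$ and $\mathcal F_{ijij}$ are arbitrary and all others are nonpositive. Yuan's lemma holds for this class on $S^n$ by [8]. By Theorem 3.1 it fails on $S^n_+$ for $n\ge3$. To measure the failure, put
$$\Delta_{\mathcal F}(X)=\sum_iX_{ii}^2\sum_{j\ne i}\max(\mathcal F_{ijij},0).$$
This form is zero when $\mathcal F$ is essentially nonpositive.

**Theorem 3.3.** *Let $\mathcal F^0,\dots,\mathcal F^p\in T_0(K_n,K_n)$ satisfy $\max_l\mathcal F^l\ge0$ on $S^n_+$. Then there are $\lambda_l\ge0$ with $\sum_l\lambda_l=1$ and*
$$\sum_l\lambda_l\big(\mathcal F^l+\tfrac12\Delta_{\mathcal F^l}\big)\in PSD^+_{4,n}.$$
*No constant smaller than $\frac12$ works for all $n$ and $p$.*

*Proof.* If no such multipliers exist, separation gives a functional $L$, nonnegative on $PSD^+_{4,n}$, with $L(\mathcal F^l+\frac12\Delta_{\mathcal F^l})<0$ for all $l$. Perturbing $L$ as in Lemma 3.4, we may assume that all $d_i>0$.

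By the Schur product theorem, $\sum_{i,j}v_iv_jX_{ij}^2\in PSD^+_{4,n}$ for every $v$. So $A_{ij}=a_{ij}/(d_id_j)$ defines a positive semidefinite matrix with unit diagonal and entries in $[0,1]$. Put
$$Z_{ij}=\sqrt{d_id_j}\;\frac{1+A_{ij}}2 .$$
Then $Z\succeq0$, $Z_{ii}=d_i$, $Z_{ij}\ge0$, and
$$0\le Z_{ij}^2-a_{ij}=\tfrac14d_id_j(1-A_{ij})^2\le\tfrac18(d_i^2+d_j^2).$$
By (2.1) and (2.2), only the terms $X_{ij}^2$ with positive coefficient can contribute positively to $\mathcal F^l(Z)-L(\mathcal F^l)$. Their total contribution is at most $\frac12L(\Delta_{\mathcal F^l})$. Thus $\mathcal F^l(Z)<0$ for all $l$, a contradiction.

For sharpness, let $0\le\kappa<\frac12$ and fix $c$ with $\kappa/2<c<\frac14$. Since $k(1-\sqrt{1-1/k})\to\frac12$, we can choose $k\ge2$ with
$$k\big(1-\sqrt{1-1/k}\big)<1-\sqrt c.\tag{3.3}$$
Index the rows of $X$ by the cube $\{0,1\}^k$. Write $x\sim y$ for adjacent vertices and $\bar x$ for the vertex opposite to $x$, and put $N=2^{-k}\sum_xX_{xx}^2$. For $\varepsilon>0$ consider, for all $x$ and all $y\sim x$, the forms
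$$X_{xx}^2-(1+\varepsilon)N,\qquad-X_{xx}X_{xy},\qquad(1-\tfrac1k-\varepsilon)N-X_{xy}^2,\qquad X_{x\bar x}^2-cN.\tag{3.4}$$
They belong to $T_0(K_n,K_n)$ with $n=2^k$.

Suppose that for arbitrarily small $\varepsilon$ some $X\succeq0$ makes all these forms negative. Normalize $N=1$ and pass to a limit. We obtain unit vectors $u_x$ with $X_{xy}\ge\sqrt{1-1/k}$ for $x\sim y$, and $X_{x\bar x}\le\sqrt c$. Enflo's inequality [2] states that any vectors $u_x$ in a Euclidean space satisfy
$$\sum_x\|u_x-u_{\bar x}\|^2\le\sum_x\sum_{y\sim x}\|u_x-u_y\|^2 .$$
It gives $1-\sqrt c\le k(1-\sqrt{1-1/k})$, contradicting (3.3). So for small $\varepsilon$ the maximum of the forms (3.4) is nonnegative on $S^n_+$.

Now let $L(q)=\frac1k\sum_Sq(\mathbf 1_S\mathbf 1_S^T)$, where $S$ runs over the $2k$ facets of the cube. This functional is nonnegative on $PSD^+_{4,n}$. For the four kinds of forms $q$ in (3.4), the values of $L(q+\kappa\Delta_q)$ are
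$$-\varepsilon,\qquad-(1-\tfrac1k),\qquad-\varepsilon,\qquad\tfrac\kappa2-c.$$
All are negative, so no convex combination of the forms $q+\kappa\Delta_q$ lies in $PSD^+_{4,n}$. □

The scheme of separating and then rounding a functional is that of [5, 13], and Lemma 3.4 constructs the analogue of a Jensen map [3] with values in $S^n_+$. When $G=\emptyset$ one may take the rank-one matrix $Z_{ij}=\sqrt{d_id_j}$ used in [13], so that case needs no new idea. The difference appears when an edge of $G$ lies on a cycle. There the value of $2X_{ij}^2-X_{ii}X_{jj}$ must be reproduced exactly, and Lemma 3.3 makes this possible.

## 4 Quadratic Matrix Programs and Their SDP Relaxation

Let the $f_l$ be as in (3.2). Consider the generally nonconvex problem
$$(P)\qquad\inf\ f_0(X)\quad\text{s.t.}\quad f_l(X)\le0\ \ (l=1,\dots,p),\quad X\succeq0,$$
and its relaxation
$$(RP)\qquad\inf\ L(\tilde f_0)\quad\text{s.t.}\quad L(\tilde f_l)\le0\ \ (l=1,\dots,p),\quad L(t^2)=1,\quad L\in\Sigma_{n+1}^*.$$

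Problem $(RP)$ is a linear semidefinite program with blocks of order at most three. The squares in Definition 2.3 give $O(n^4)$ blocks of order two, and the minors give linear inequalities. The forms $h_w$ require that, for distinct $i,j,k$, the matrix
$$\big(\epsilon_r\epsilon_s(2a_{rs}-b_{rs})\big)_{r,s\in\{i,j,k\}},\qquad(\epsilon_i,\epsilon_j,\epsilon_k)=(1,-1,1),$$
be copositive. A symmetric matrix of order three is copositive exactly when it is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix [1]. This gives $O(n^3)$ blocks of order three.

We write $v(\cdot)$ for the optimal value.

**Proposition 4.1.** *Assume (Y). Then $v(P)=v(RP)$, and one infimum is attained if and only if the other is. If moreover $v(P)$ is finite and some $\bar X\succeq0$ satisfies $f_l(\bar X)<0$ for $l=1,\dots,p$, then*
$$v(P)=\max_{\mu\ge0}\ \inf_{X\succeq0}\Big(f_0(X)+\sum_{l=1}^p\mu_lf_l(X)\Big).$$

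*Proof.* If $X$ is feasible for $(P)$, evaluation at $\operatorname{Diag}(X,1)$ is feasible for $(RP)$ with the same value. If $L$ is feasible for $(RP)$, Lemma 3.4 gives $Z\in S^{n+1}_+$ with last diagonal entry $1$. Its leading block $X$ satisfies $f_l(X)\le L(\tilde f_l)$ for all $l$. This proves the first assertion.

For the second, apply Theorem 3.2 to $f_0-v(P),f_1,\dots,f_p$. It gives a convex combination with $\lambda_0(f_0-v(P))+\sum_{l\ge1}\lambda_lf_l\ge0$ on $S^n_+$. Evaluation at $\bar X$ shows that $\lambda_0>0$. Take $\mu_l=\lambda_l/\lambda_0$ and use weak duality. □

## 5 Examples

**Example 1.** On $S^3$ let $\mathcal F(X)=2\operatorname{tr}X^2-(\operatorname{tr}X)^2$. Here $\mathcal F_{ijij}=1$ and $\mathcal F_{iijj}=-1$ for $i\ne j$, so $\mathcal F\in T_1(K_3,K_3)$ and (Y) holds. If $X$ has eigenvalues $\mu_1,\mu_2,0$, then $\mathcal F(X)=(\mu_1-\mu_2)^2\ge0$. On the other hand, $\mathcal F(I)=-3$. The inequality $\mathcal F(X)<0$ is thus solvable, but only by matrices of rank three. So the quartic form $x\mapsto\mathcal F(xx^T)$, on which the arguments of [5, 13] rest, does not decide solvability in the larger class.

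**Example 2.** Let
$$X=\begin{pmatrix}1&m^T\\m&S\end{pmatrix}\succeq0$$
collect the means and second moments of random variables $\xi_2,\dots,\xi_n$. The condition $X_{11}=1$ is imposed by $\pm(X_{11}^2-1)\le0$.

A lower bound $\operatorname{Var}\xi_i\ge\nu_i$ reads $X_{1i}^2-X_{11}X_{ii}+\nu_i\le0$, and has $\mathcal F_{1i1i}>0$. A nonconvex upper bound $\operatorname{Var}\xi_i\le\rho_im_i^2$ with $\rho_i\ge1$ reads $X_{11}X_{ii}-(1+\rho_i)X_{1i}^2\le0$, and has $\mathcal F_{11ii}>0$.

Neither tensor is essentially nonpositive, but both lie in $T_1(K_n,G)$ for the star $G$ at the vertex $1$. By Proposition 4.1, any number of these constraints may be added to a problem with essentially nonpositive tensors and nonpositive matrices $B_l$, and $(RP)$ remains exact.

## 6 Concluding Remarks

We have determined all the classes $T_\tau(H,G)$ on which Yuan's lemma holds over the positive semidefinite cone. On these classes the lemma comes with a certificate of polynomial size, and the associated quadratic matrix programs have exact semidefinite relaxations. The classification concerns whole classes, so an individual system outside them may still have multipliers. We have not treated weights $\tau$ that vary from pair to pair, or positive mixed entries that are compensated by other entries.
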